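\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\rs}{r_{\mathrm s}}
\newcommand{\rg}{r_{\mathrm g}}
\newcommand{\lag}{\mathsf{S}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Minimax Forecasting of Stationary Gaussian Reduced-Rank Matrix Autoregressions: Separable Noise Changes the Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
The reduced-rank autoregressive model for $d_1\times d_2$ matrix time series, with ranks $k_1$ and $k_2$, has on the order of $\nu=d_1k_1+d_2k_2$ parameters. The limit theorems of \cite{xiao} correspond to a forecast loss of order $\nu/T$ at each fixed parameter. We determine what can be guaranteed over the whole stationarity region when the noise is Gaussian. Let $d=d_1+d_2$. For a known separable noise covariance and $T\gtrsim d\log d$, the minimax one-step Kullback--Leibler risk is of order $(d_1k_1^2+d_2k_2^2)/T$. For the least favorable known covariance and $T\gtrsim d_1d_2\log d$, it is of order $k_1k_2\nu/T$. For $n\times n$ matrices and equal ranks $k$, the parameter count $nk$ must therefore be replaced by $nk^2$ in the first case and by $nk^3$ in the second. The first rate also holds for squared error with an unknown covariance of spectral norm at most one, once $T$ exceeds a fixed power of $d_1d_2$. The upper bounds use procedures that are not computationally efficient, and rest on an extrapolation inequality that holds simultaneously for all bilinear forms of a stationary Gaussian matrix process.

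\bigskip
\noindent{\bf Keywords:} Forecasting; Matrix time series; Minimax lower bound; Reduced-rank regression; Separable covariance

\section{Introduction}

The matrix autoregressive (MAR) model of \cite{chen} describes a matrix time series through one coefficient matrix for the rows and one for the columns. \cite{xiao} restrict their ranks and obtain the reduced-rank model (RRMAR). They prove central limit theorems for a least squares estimator, RR.LS, under any non-singular noise covariance, and for a likelihood estimator, RR.CC, under a separable covariance. They also show that the rank constraints improve the efficiency of the latter. Apart from the ranks, their only condition on the dynamics is stationarity. They close by asking about diverging dimensions, and suggest that low rank may not be enough there, because stationarity limits the signal-to-noise ratio.

Those theorems hold at a fixed parameter, where the price of estimation is the number of parameters divided by the series length $T$. We ask how far they can be strengthened to guarantees that hold over the entire stationarity region and in all dimensions. We pose the question for one-step forecasting, which remains meaningful where the coefficients are poorly identified.

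For Gaussian noise we find the answer up to absolute constants. Consider $n\times n$ observations and ranks $k$, so that there are on the order of $nk$ parameters. If the noise covariance is known and separable, and $T\gtrsim n\log n$, the minimax Kullback--Leibler (KL) risk is of order $nk^2/T$. For the least favorable known covariance, and $T\gtrsim n^2\log n$, it is of order $nk^3/T$. So for growing ranks no method attains the order of the parameter count uniformly. Moreover, separability changes the rate even when there is no covariance to estimate.

The reason for the two rates is specific to the matrix model. A Kronecker product of two rank-$k$ matrices can have $k^2$ distinct eigenvalues near one, and a stationary series can then imitate polynomial trends of degree up to $k^2-1$. A suitable non-separable covariance forces the forecaster to extrapolate such trends. Under a separable covariance, the loss involves the series only through linear forms of rank at most two. We prove that such forms extrapolate like polynomials of degree $O(k)$, even when they are chosen after seeing the data.

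Existing high-dimensional theory for the MAR model concerns coefficient estimation. \cite{li} give convergence rates for least squares. \cite{xu} treat regularized estimators, including low-rank ones, under bounds on the spectral norms of the coefficients and of the stationary covariance. Such bounds exclude the region that determines our rates. For vector autoregressions, \cite{simchowitz} and \cite{zheng} obtain estimation bounds without mixing, in terms of Gramians of the unknown system. That trends cost more than their number of parameters is known from \cite{ploberger}, and \cite{ing} find a least squares prediction error that is quadratic in the order of integration. Our lower bounds use this effect. The closest work in formulation is that of \cite{hjw} and \cite{hjw2}, who determine minimax KL prediction risks without mixing conditions for finite-state Markov and hidden Markov models. We borrow their device of averaging a sequential forecaster over windows. We know of no earlier bound for the MAR or RRMAR model that exploits the Kronecker structure and is uniform over the stationarity region.

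Section~\ref{sec:model} defines the risks, and Section~\ref{sec:proc} constructs the forecasts. Section~\ref{sec:rates} states the rates and the extrapolation inequality. Section~\ref{sec:example} describes the least favorable models, and Section~\ref{sec:con} concludes. Proofs are given in the Appendix.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\rho(\cdot)$ for the spectral radius, and $\langle W,X\rangle=\tr(W'X)$. The $L^q$ norm of a random variable is $\|\cdot\|_{L^q}$, and $\lag$ is the backshift operator. The letters $c,C$ denote positive absolute constants that may change from line to line. An $\eta$-net of a set is a maximal subset with pairwise distances at least $\eta$. Data-dependent nets are chosen measurably. Throughout, $d_1,d_2\ge2$, $1\le k_i\le d_i$, and
\[
d=d_1+d_2,\quad D=d_1d_2,\quad \nu=d_1k_1+d_2k_2,\quad \rs=d_1k_1^2+d_2k_2^2,\quad \rg=k_1k_2\nu .
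\]

\section{The RRMAR Model and Its Forecast Risks}
\label{sec:model}

We observe $X_1,\dots,X_T\in\R^{d_1\times d_2}$ from the stationary solution of
\begin{equation}\label{eq:model}
X_t=A_1X_{t-1}A_2'+E_t,\qquad \rk A_i\le k_i,\qquad \rho(A_1)\rho(A_2)<1,
\end{equation}
where the $e_t=\vect(E_t)$ are i.i.d.\ $N(0,\Sigma_e)$ and $\Sigma_e$ is non-singular. With $x_t=\vect(X_t)$ and $\Phi=A_2\otimes A_1$, the model reads $x_t=\Phi x_{t-1}+e_t$. Let
\[
\cA=\{B_2\otimes B_1: B_i\in\R^{d_i\times d_i},\ \rk B_i\le k_i\},\qquad \cA_0=\{\Phi\in\cA:\rho(\Phi)<1\}.
\]
For a known covariance, the minimax risk of a density forecast $\hat q$ of $x_{T+1}$ is
\[
R_T(\Sigma_e)=\inf_{\hat q}\sup_{\Phi\in\cA_0}\E\,\mathrm{KL}\big(N(\Phi x_T,\Sigma_e)\,\big\|\,\hat q\big).
\]
For point forecasts we let the covariance be unknown and fix only its scale:
\[
R_T^{\rm sq}=\inf_{\hat x}\ \sup_{\Phi\in\cA_0,\ 0\prec\Sigma_e\preceq I}\E\|\hat x-\Phi x_T\|^2 .
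\]
This is the mean squared forecast error in excess of $\tr\Sigma_e$. Both infima range over all functions of $X_1,\dots,X_T$.

The covariance is \emph{separable} if $\Sigma_e=\Sigma_2\otimes\Sigma_1$. Then $\Sigma_1^{-1/2}X_t\Sigma_2^{-1/2}$ follows \eqref{eq:model} with coefficients $\Sigma_i^{-1/2}A_i\Sigma_i^{1/2}$ and identity noise covariance. Hence
\begin{equation}\label{eq:white}
R_T(\Sigma_2\otimes\Sigma_1)=R_T(I).
\end{equation}

\begin{remark}
At a fixed $\Phi$ with ranks exactly $k_1,k_2$, the model is regular, of dimension $\nu_0=k_1(2d_1-k_1)+k_2(2d_2-k_2)-1\asymp\nu$. By standard likelihood theory, $T$ times the KL loss of an efficient plug-in forecast has a limit law with mean $\nu_0/2$, whatever the known $\Sigma_e$. This is the benchmark for our rates.
\end{remark}

\begin{remark}
Requiring $\rk A_i=k_i$ does not change the minimax risks. Such parameters are dense in $\cA_0$, and the risk of a given forecast is lower semicontinuous in $\Phi$ by Fatou's lemma.
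\end{remark}

\section{Forecasting}
\label{sec:proc}

We treat two settings together.
\begin{center}
\begin{tabular}{l|l|l}
\hline
 & Setting (S) & Setting (G)\\\hline
covariance & $\Sigma_e\preceq I$ & known, arbitrary\\
weight $Q$ & $I$ & $\Sigma_e^{-1/2}$\\
complexity $r$ & $\rs$ & $\rg$\\
first block length $n_0$ & $100d$ & $200D$\\\hline
\end{tabular}
\end{center}
In (S) we transpose the series if necessary, so that $k_1\le k_2$. For a block $\mathcal I$ of consecutive times and a $D\times D$ matrix $\Psi$, put
\[
\|\Psi\|_{\mathcal I}^2=\sum_{t\in \mathcal I}\|Q\Psi x_t\|^2,\qquad \ell_t(\Psi)=\|Q(x_{t+1}-\Psi x_t)\|^2 .
\]

\subsection{A prior built from one block}
\label{sec:prior}

Neither the coefficients nor the variance of the series are bounded on $\cA_0$, so we discretize $\cA$ in the empirical seminorm $\|\cdot\|_{\mathcal I}$. Given a block $\mathcal I$ and a pilot estimate $\hat\Phi\in\cA$, let $\cN_{ij}$, for integers $i,j\ge1$, be a $2^{-j}\sqrt r$-net of
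\[
\{\Psi\in\cA:\|\Psi-\hat\Phi\|_{\mathcal I}\le2^i\sqrt r\}.
\]
In (G), set $\cN_{ijl}=\cN_{ij}$ for all $l\ge1$.

In (S), the factor of larger rank needs a finer resolution. For each $G=G_2\otimes G_1\in\cN_{ij}$, choose a $d_1\times k_1$ matrix $U_G$ with orthonormal columns whose span contains the columns of $G_1$. For $B_2\ne0$ of rank at most $k_2$, let $\Pi_G(B_2)$ be the point nearest to $G$ in the linear space $\{B_2\otimes U_GV':V\in\R^{d_1\times k_1}\}$. Take a $2^{-j-l}\sqrt r$-net of
\begin{equation}\label{eq:section}
\{\Pi_G(B_2):\|\Pi_G(B_2)-G\|_{\mathcal I}\le2^{-j}\sqrt r\},
\end{equation}
and let $\cN_{ijl}$ be the union of these nets over $G\in\cN_{ij}$.

In both settings, the prior associated with $(\mathcal I,\hat\Phi)$ is
\begin{equation}\label{eq:prior}
\pi=\sum_{i,j,l\ge1}2^{-i-j-l}\,\mathrm{Uniform}(\cN_{ijl}).
\end{equation}

\subsection{Recursion and window averaging}
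\label{sec:rec}

Starting at time 1, form consecutive blocks $\mathcal I_0,\dots,\mathcal I_J$ with $|\mathcal I_s|=2^sn_0$, where $J$ is the largest integer with $(2^{J+1}-1)n_0\le T$. Then $|\mathcal I_J|>T/4$. Let $\hat\Phi_0$ minimize $\sum_{t\in \mathcal I_0}\ell_t$ over $\cA$ to within 1. For $1\le s\le J$, let $\pi_s$ be the prior associated with $(\mathcal I_{s-1},\hat\Phi_{s-1})$, and for $s<J$ let $\hat\Phi_s$ minimize
\begin{equation}\label{eq:mdl}
\sum_{t\in \mathcal I_s}\ell_t(\Psi)+4\log\frac1{\pi_s(\Psi)} .
\end{equation}

Suppose $\Sigma_e$ is known. For $t\in \mathcal I_J$, let $q_t$ be the Bayes predictive density of $x_{t+1}$ based on the prior $\pi_J$ and the transitions $(x_u,x_{u+1})$ with $u\in \mathcal I_J$, $u<t$. It is a function of $x_1,\dots,x_t$. We apply this function to the \emph{last} $t$ observations and average over $t$:
\begin{equation}\label{eq:avg}
\hat q=\frac1{|\mathcal I_J|}\sum_{t\in \mathcal I_J}q_t(\,\cdot\mid x_{T-t+1},\dots,x_T).
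\end{equation}

The point forecast, in setting (S), does not use $\Sigma_e$. For $t\in \mathcal I_J$, let $\mu_t$ be the law of $\Psi x_t$ when $\Psi$ is drawn from
\[
w_t(\Psi)\propto\pi_J(\Psi)\exp\Big\{-\frac14\sum_{u\in \mathcal I_J,\,u<t}\ell_u(\Psi)\Big\}.
\]
Form $\hat\mu$ from the $\mu_t$ as in \eqref{eq:avg}. Let $\tilde x$ be the unrestricted VAR(1) least squares forecast, and let $\mathrm{pr}$ be the projection onto the unit ball centered at $\tilde x$. The forecast is
\begin{equation}\label{eq:point}
\hat x=\int\mathrm{pr}(z)\,\hat\mu(dz).
\end{equation}

\section{Minimax Rates}
\label{sec:rates}

\begin{theorem}\label{thm:sep}
In the Gaussian model \eqref{eq:model}, assume that $\Sigma_e$ is known and separable, and that $T\ge Cd\log d$. Then
\[
c\,\frac{d_1k_1^2+d_2k_2^2}{T}\le R_T(\Sigma_e)\le C\,\frac{d_1k_1^2+d_2k_2^2}{T}.
\]
\end{theorem}

\begin{theorem}\label{thm:gen}
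In the Gaussian model \eqref{eq:model}, assume that $\Sigma_e$ is known. If $T\ge CD\log d$, then
\[
c\,\frac{k_1k_2(d_1k_1+d_2k_2)}{T}\le\sup_{\Sigma_e\succ0}R_T(\Sigma_e)\le C\,\frac{k_1k_2(d_1k_1+d_2k_2)}{T}.
\]
If $T<k_1k_2/6$, the supremum is infinite.
\end{theorem}

\begin{theorem}\label{thm:sq}
In the Gaussian model \eqref{eq:model}, let $\Sigma_e\preceq I$ be unknown, and assume that $T\ge D^C$. Then
\[
c\,\frac{d_1k_1^2+d_2k_2^2}{T}\le R_T^{\rm sq}\le C\,\frac{d_1k_1^2+d_2k_2^2}{T}.
\]
\end{theorem}

The lower bounds apply to every forecast, including those based on RR.LS and RR.CC. The choice $k_i=d_i$ gives the rates of the MAR model. For $d_1=d_2=n$, $k_1=k_2=k$ and $T\ge Cn^2\log n$, the orders compare as follows.
\begin{center}
\begin{tabular}{l|ccc}
\hline
 & RRMAR & MAR & ratio\\\hline
number of parameters & $nk$ & $n^2$ & $n/k$\\
$T\times{}$minimax KL risk, separable $\Sigma_e$ & $nk^2$ & $n^3$ & $(n/k)^2$\\
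$T\times{}$minimax KL risk, least favorable $\Sigma_e$ & $nk^3$ & $n^4$ & $(n/k)^3$\\\hline
\end{tabular}
\end{center}
The last column is a worst-case counterpart of the efficiency comparison in \citet[Theorem~3]{xiao}. Rank reduction saves more than the parameter count indicates.

\begin{remark}
Under the assumptions of Theorem~\ref{thm:sep}, the minimax risk tends to zero exactly when $T/\rs\to\infty$. For forecasting in diverging dimensions, no sparsity is needed. This statement concerns forecasts, and not the relative error of coefficient estimates.
\end{remark}

The upper bounds require that two parameters which agree on one block still agree on the next. The following inequality provides this.

\begin{theorem}\label{thm:ext}
Let $Z_t=U_1F_tU_2'+N_t\in\R^{p_1\times p_2}$, where the $U_i\in\R^{p_i\times l_i}$ are fixed and $1\le l_i\le p_i$. Assume that $\{F_t\}$ is a centered stationary Gaussian process in $\R^{l_1\times l_2}$ with non-singular finite-dimensional covariance matrices. Assume that the $N_t$ are identically distributed centered Gaussian matrices, possibly degenerate, and that $N_t$ is independent of $\{F_u,N_{u-1}:u\le t\}$. For $n\ge100(p_1+p_2)$, let $\Lambda$ be the least number in $[1,\infty]$ such that
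\[
\sum_{t=1}^{3n}\langle W,Z_t\rangle^2\le\Lambda\sum_{t=1}^{n}\langle W,Z_t\rangle^2\qquad\text{for all $W$ with }\rk W\le2 .
\]
Then $\E\Lambda\le\exp\{C(l_1+l_2)\}$.
\end{theorem}

\begin{remark}
The bound does not depend on the spectrum of $\{F_t\}$. Its deterministic relative is Tur\'an's inequality for exponential sums \citep[see][]{nazarov}, whose exponent is the number of frequencies. For the RRMAR model that number can be $k_1k_2$, whereas Theorem~\ref{thm:ext} gives the exponent $k_1+k_2$.
\end{remark}

\section{Least Favorable Models}
\label{sec:example}

Choose positive integers $p\le k_1$, $q\le k_2$ and $b$ with $p+bq\le d_1$. For small $\omega>0$, let $O_1$ and $O_2$ be real orthogonal matrices of orders $p$ and $q$, with eigenvalues
\[
e^{\mathrm i\omega\{j-(p+1)/2\}}\quad(1\le j\le p)\qquad\text{and}\qquad e^{\mathrm i\omega p\{j-(q+1)/2\}}\quad(1\le j\le q).
\]
They exist because both sets are closed under conjugation. The eigenvalues of $O_2\otimes O_1$ have $pq$ distinct, equally spaced arguments. For $0<a<1$ and arbitrary $\Theta_1,\dots,\Theta_b\in\R^{q\times p}$, let
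\begin{equation}\label{eq:hard}
A_1=\begin{pmatrix}aO_1&0\\ \Theta_1&0\\ \vdots&\vdots\\ \Theta_b&0\\0&0\end{pmatrix},\qquad A_2=\begin{pmatrix}O_2&0\\0&0\end{pmatrix}.
\end{equation}
The ranks are $p$ and $q$, and $\rho(A_1)\rho(A_2)=a$ for all $\Theta_i$. Denote the upper left $p\times q$ block of $X_t$ by $Y_t$, and the $q\times q$ blocks below it by $V_{1t},\dots,V_{bt}$. Then
\begin{equation}\label{eq:blocks}
Y_t=aO_1Y_{t-1}O_2'+E_{0t},\qquad V_{it}=\Theta_iY_{t-1}O_2'+E_{it},
\end{equation}
and all other entries of $X_t$ are pure noise.

For $1\le i\le b$, let $E_{it}$ be a standard Gaussian element of the space of traceless $q\times q$ matrices, plus $\epsilon\,\xi_{it}I_q/q$, where $\xi_{it}\sim N(0,1)$ and $\epsilon>0$. Let the remaining entries of $E_t$ be standard normal, with all these components independent. Then
\begin{equation}\label{eq:trace}
\tr V_{it}=\langle\Theta_i'O_2,Y_{t-1}\rangle+\epsilon\,\xi_{it}.
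\end{equation}
When $q=1$ and $\epsilon=1$, we have $\Sigma_e=I$.

As $a\to1$ and then $\omega\to0$, the span of the entries of $Y_t$, viewed as functions of $t$, approaches the polynomials of degree below $pq$. For small $\epsilon$, almost all information about $\Theta_i$ comes from \eqref{eq:trace}. The forecaster thus faces $b$ polynomial extrapolation problems, and we show that each costs at least $(pq)^2/(4T)$. The choice $q=1$ gives the separable rate, and $q\asymp k_2$ gives the larger one.

\section{Conclusion}
\label{sec:con}

For the Gaussian RRMAR model, we have found the order of the minimax forecast risk over the stationarity region, in the ranges of $T$ given in Section~\ref{sec:rates}. With equal ranks $k$, the KL risk exceeds the parametric benchmark by a factor of order $k$ under a known separable covariance, and of order $k^2$ under the least favorable known covariance. The hard models have roots near the unit circle and a large signal-to-noise ratio. The hard non-separable covariances are ill-conditioned.

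Our forecasts use the rank bounds and are not computationally efficient. We have not shown that RR.LS or RR.CC attains these rates. The exact constants, and the KL risk with unknown $\Sigma_1$ and $\Sigma_2$, also remain to be determined.

\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi} Abbasi-Yadkori, Y., P\'al, D. and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. \emph{Advances in Neural Information Processing Systems} 24.
\bibitem[Barron and Cover(1991)]{barron} Barron, A.~R. and Cover, T.~M. (1991). Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory} 37, 1034--1054.
\bibitem[Chen et~al.(2021)]{chen} Chen, R., Xiao, H. and Yang, D. (2021). Autoregressive models for matrix-valued time series. \emph{Journal of Econometrics} 222, 539--560.
\bibitem[Chen et~al.(2016)]{ckps} Chen, X., Kane, D.~M., Price, E. and Song, Z. (2016). Fourier-sparse interpolation without a frequency gap. \emph{IEEE Symposium on Foundations of Computer Science}.
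\bibitem[Chirka(1989)]{chirka} Chirka, E.~M. (1989). \emph{Complex Analytic Sets}. Kluwer.
\bibitem[Dasgupta and Gupta(2003)]{dg} Dasgupta, S. and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures \& Algorithms} 22, 60--65.
\bibitem[Han et~al.(2023)]{hjw} Han, Y., Jana, S. and Wu, Y. (2023). Optimal prediction of Markov chains with and without spectral gap. \emph{IEEE Transactions on Information Theory} 69.
\bibitem[Han et~al.(2024)]{hjw2} Han, Y., Jiang, T. and Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.
\bibitem[Heintz(1983)]{heintz} Heintz, J. (1983). Definability and fast quantifier elimination in algebraically closed fields. \emph{Theoretical Computer Science} 24, 239--277.
\bibitem[Ing et~al.(2010)]{ing} Ing, C.-K., Sin, C.-Y. and Yu, S.-H. (2010). Prediction errors in nonstationary autoregressions of infinite order. \emph{Econometric Theory} 26, 774--803.
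\bibitem[Li and Xiao(2021)]{li} Li, Z. and Xiao, H. (2021). Multi-linear tensor autoregressive models. arXiv:2110.00928.
\bibitem[Nazarov(1994)]{nazarov} Nazarov, F.~L. (1994). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{St.\ Petersburg Mathematical Journal} 5, 663--717.
\bibitem[Ploberger and Phillips(2003)]{ploberger} Ploberger, W. and Phillips, P.~C.~B. (2003). Empirical limits for time series econometric models. \emph{Econometrica} 71, 627--673.
\bibitem[Simchowitz et~al.(2018)]{simchowitz} Simchowitz, M., Mania, H., Tu, S., Jordan, M.~I. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. \emph{Conference on Learning Theory}.
\bibitem[Szeg\H{o}(1975)]{szego} Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\bibitem[Vershynin(2018)]{vershynin} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
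\bibitem[Xiao et~al.(2026)]{xiao} Xiao, H., Han, Y., Chen, R. and Ampadu-Kissi, A. (2026). Reduced-rank autoregressive models for matrix time series. arXiv:2609.28841.
\bibitem[Xu et~al.(2026)]{xu} Xu, Y., Sarkar, P., Khare, K. and Michailidis, G. (2026). High-dimensional matrix autoregressions: a unified framework for structured regularization. arXiv:2612.32171.
\bibitem[Yomdin and Comte(2004)]{yomdin} Yomdin, Y. and Comte, G. (2004). \emph{Tame Geometry with Application in Smooth Analysis}. Springer.
\bibitem[Zhang(2006)]{zhang} Zhang, T. (2006). Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Transactions on Information Theory} 52, 1307--1321.
\bibitem[Zheng and Cheng(2018)]{zheng} Zheng, Y. and Cheng, G. (2018). Finite time analysis of vector autoregressive models under linear restrictions. arXiv:1811.10197.
\end{thebibliography}

\section*{Appendix}

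\subsection*{Appendix I: Proofs}

We prove the lower bounds first, then Theorem~\ref{thm:ext}, and then the upper bounds.

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:sep}--\ref{thm:sq}]
In \eqref{eq:hard}, give the entries of the $\Theta_i$ independent $N(0,\tau^2)$ priors, and reveal $Y_0$ to the forecaster. Put $y_t=\vect(Y_t)$ and $\Gamma=\sum_{t=0}^{T-1}y_ty_t'$.

The process $\{Y_t\}$ is independent of all $\Theta_i$ and $E_{it}$ with $i\ge1$. Given this process, \eqref{eq:blocks} consists of $b$ independent Gaussian linear models. The vectors $\vect(\Theta_i'O_2)$ therefore have independent Gaussian posteriors, with precision $\epsilon^{-2}\Gamma+\Gamma_0+\tau^{-2}I$. Here $\Gamma_0\succeq0$ comes from the traceless parts of the $V_{it}$. It does not depend on $\epsilon$, and it vanishes if $q=1$. Let
\[
h_{\epsilon,\tau}=y_T'\big(\Gamma+\epsilon^2\Gamma_0+\epsilon^2\tau^{-2}I\big)^{-1}y_T .
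\]
The conditional mean of $\tr V_{i,T+1}$ has posterior variance $\epsilon^2h_{\epsilon,\tau}$. The KL loss can only decrease if we retain just these $b$ traces, and the posterior predictive density minimizes its posterior mean. The Bayes KL risk is thus at least $\frac b2\E\log(1+h_{\epsilon,\tau})$. For $q=1$ and $\epsilon=1$, the Bayes squared error risk is at least $b\,\E h_{1,\tau}$.

Let $\tau\to\infty$, and also $\epsilon\to0$ if $q>1$. The vectors $y_0,\dots,y_T$ have a joint density. If $T<pq$, they are linearly independent and $h_{\epsilon,\tau}\uparrow\infty$, so the Bayes risks are unbounded. If $T\ge pq$, then
\[
h_{\epsilon,\tau}\uparrow y_T'\Gamma^{-1}y_T=\sup_{f\ne0}\frac{|f(T)|^2}{\sum_{t=0}^{T-1}|f(t)|^2},
\]
where $f$ ranges over the complex span of the coordinates of $t\mapsto y_t$.

As $a\uparrow1$, the sequence $(\sqrt{1-a^2}\,y_t)_{0\le t\le T}$ converges in law to $((O_2\otimes O_1)^tg)_{0\le t\le T}$, with $g$ standard normal. The eigenvalues of $O_2\otimes O_1$ are distinct, so almost surely the span of the limit has the basis
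\[
e^{-\mathrm i\omega t(pq-1)/2}\big\{(e^{\mathrm i\omega t}-1)/(\mathrm i\omega)\big\}^j,\qquad0\le j<pq .
\]
As $\omega\to0$, these functions tend to $t^j$. Let $h$ be the above supremum for polynomials of degree below $pq$. Then $1+h$ is the ratio of their Gram determinants on $T+1$ and on $T$ consecutive integers. The monic discrete Chebyshev polynomial of degree $j$ on $n$ consecutive integers has squared norm $c_j\prod_{|u|\le j}(n+u)$, where $c_j$ does not depend on $n$ \citep[Section~2.8]{szego}. Hence
\[
\log(1+h)=\sum_{j=0}^{pq-1}\log\frac{T+1+j}{T-j}\ge\sum_{j=0}^{pq-1}\frac{2j+1}{2T}=\frac{(pq)^2}{2T}.
\]
By monotone convergence and Fatou's lemma, the supremum of the Bayes KL risks is at least $b(pq)^2/(4T)$. For $q=1$ this holds with $\Sigma_e=I$, and also $R^{\rm sq}_T\ge bp^2/(2T)$.

For Theorems~\ref{thm:sep} and~\ref{thm:sq}, take $q=1$, $p=\lceil k_1/2\rceil$ and $b=d_1-p\ge d_1/3$. Both risks are at least $d_1k_1^2/(48T)$. Transposing the series gives $d_2k_2^2/(48T)$, and \eqref{eq:white} covers all separable covariances.

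For Theorem~\ref{thm:gen}, assume by symmetry that $d_1k_1\ge d_2k_2$, which implies $d_1\ge k_2$. Take $p=\lceil k_1/2\rceil$, $q=\min(k_2,d_1-p)$ and $b=\lfloor(d_1-p)/q\rfloor$. Then $q\ge k_2/3$ and $bq\ge d_1/6$. Therefore $b(pq)^2\ge d_1k_1^2k_2/72\ge\rg/144$, and $pq\ge k_1k_2/6$. This gives both the lower bound and the last assertion.
\end{proof}

The upper bounds use two standard consequences of B\'ezout's inequality \citep{heintz}.
\begin{itemize}
\item[(B1)] An irreducible component of the complex zero set of $s$ polynomials of degree at most $e$ has degree at most $e^s$.
\item[(B2)] Let $\mathcal V$ be an irreducible affine variety of dimension $m$ and degree $\delta$. Let $f_0,\dots,f_N$ be polynomials of degree at most $e$, where $e\ge1$ and $f_0\not\equiv0$ on $\mathcal V$. The closure of the image of $\mathcal V$ under $(f_1,\dots,f_N)/f_0$ is irreducible, has dimension at most $m$, and has degree at most $\delta e^m$.
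\end{itemize}
Covering bounds in terms of dimension and degree are classical \citep{yomdin}. We need a form that does not involve the ambient dimension.

\begin{lemma}\label{lem:net}
Let $\mathcal V\subset\mathbb C^N$ be an irreducible variety of dimension at most $m$ and degree at most $\delta$. If $0<\eta\le R$, an $\eta$-net of a subset of $\mathcal V$ that lies in a ball of radius $R$ has at most $\delta(3R/\eta)^{2m}$ points. The same holds for any seminorm $v\mapsto\|Hv\|$ with $H$ linear.
\end{lemma}

\begin{proof}
We may assume that the dimension is $m\ge1$. Divide the $2m$-dimensional volume of $\mathcal V$ inside a ball by the volume of a ball of the same radius in $\mathbb C^m$. By Lelong's theorem this ratio is nondecreasing in the radius, is at least 1 if the center lies on $\mathcal V$, and tends to the degree as the radius grows \citep[Sections~15 and~17]{chirka}. The open balls of radius $\eta/2$ about the net points are disjoint and lie in a ball of radius $3R/2$. Comparing volumes gives the bound. For a seminorm, apply it to the image of $\mathcal V$ under $H$, using (B2).
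\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
Put $m=l_1+l_2$, $p=p_1+p_2$, $M=16m$ and $L=28M$. In Steps 1 and 2, $y_t=\langle W,F_t\rangle$, where $W$ ranges over the nonzero $l_1\times l_2$ matrices of rank at most 4.

\medskip\noindent
\emph{Step 1: a short window.} We construct a variable $\Lambda_0$ such that
\begin{equation}\label{eq:short}
\max_{1\le t\le L}y_t^2\le\Lambda_0\max_{1\le t\le M}y_t^2\quad\text{for all }W,\qquad\|\Lambda_0\|_{L^3}\le e^{Cm}.
\end{equation}
Write $F_1,\dots,F_L$ as a linear function of a standard normal vector $g\in\R^q$, where $q=Ll_1l_2\le Cm^3$. Then $(y_1,\dots,y_M)'=H_Wg$, where $H_W$ is linear in $W$ and has rank $M$. Let
\[
P_W=H_W'(H_WH_W')^{-1}H_W,\qquad\kappa=\inf_W\|P_Wg\|/\|g\|.
\]

Fix $W$. Let $\phi_j$ be the order-$j$ prediction error polynomial of the stationary process $\{y_t\}$, and let $\sigma_j^2$ be the variance of $\phi_j(\lag)y_t$. The $\sigma_j$ are positive and nonincreasing. Moreover $\phi_j(z)=\prod_{i\le j}(1-a_{ij}z)$ with $|a_{ij}|<1$ \citep[Section~11.4]{szego}, so the absolute values of its coefficients sum to at most $2^j$.

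Let $y^*=\max_{1\le t\le M}|y_t|$ and $\sigma=\sigma_{M-1}$. The innovations $\phi_{t-1}(\lag)y_t/\sigma_{t-1}$, $1\le t\le M$, are the coordinates of $P_Wg$ in an orthonormal basis. Hence $\sigma\|P_Wg\|\le\sqrt M2^My^*$, and
\begin{equation}\label{eq:sig}
\sigma\|g\|\le\sqrt M\,2^My^*/\kappa .
\end{equation}
Set $\tilde y_t=y_t1\{t\ge1\}$. For $t\le M$ we have $|\phi_{M-1}(\lag)\tilde y_t|\le2^My^*$. For $M<t\le L$, the variable $\phi_{M-1}(\lag)\tilde y_t$ is a linear form in $g$ of norm $\sigma$. In both cases it is bounded in modulus by the right side of \eqref{eq:sig}. The Taylor coefficients of $1/\phi_{M-1}$ are dominated by those of $(1-z)^{1-M}$, and the first $L$ of the latter sum to at most $2^{L+M}$. Inverting the filter gives the inequality in \eqref{eq:short}, for every $g$ and $W$, with $\Lambda_0=M4^{L+2M}\kappa^{-2}$.

It remains to bound $1/\kappa$. Write $W$ as a sum of four outer products. Then $P_W$ is a rational function of $4m$ variables, with numerators and a common denominator of degree at most $4M$. Also $\|P_W\|_F=\sqrt M$. By (B2) and Lemma~\ref{lem:net}, for $\eta\le1$ an $\eta$-net of $\{P_W\}$ has at most
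\[
(4M)^{4m}(3\sqrt M/\eta)^{8m}=(6M/\eta)^{M/2}
\]
points. A fixed projection $P$ of rank $M$ satisfies $\PP(\|Pg\|^2\le x\|g\|^2)\le(eqx/M)^{M/2}$ \citep[Lemma~2.2]{dg}. If $\kappa<\eta$, this event occurs with $x=4\eta^2$ for some net point. Since $M\ge32$, we get $\PP(\kappa<\eta)\le(6Mq\eta)^{M/2}$. Thus $\|1/\kappa\|_{L^6}\le CMq$, which proves \eqref{eq:short}.

\medskip\noindent
\emph{Step 2: a long window.} We average over arithmetic progressions, as \cite{ckps} do for exponential sums. Let $b=\lfloor n/2\rfloor\ge2M$, so that $3n\le7b$, and let $H=\lfloor b/(2M)\rfloor\ge b/(4M)$.

Fix $s\in(b,7b]$ and a step $h\in\{H,\dots,2H-1\}$. Let $t_1<t_2<\cdots$ be the positive integers congruent to $s$ modulo $h$. Then $t_M\le b$, and $s$ is among $t_1,\dots,t_L$. Step 1 applies to the subsampled process and gives
\[
y_s^2\le\Lambda_{s,h}\sum_{i\le M}y_{t_i}^2\quad\text{for all }W,\qquad\|\Lambda_{s,h}\|_{L^3}\le e^{Cm}.
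\]
A given time $t\le b$ appears on the right for at most $L$ values of $h$, because $(s-t)/h$ must belong to $\{1,\dots,L\}$. Divide by $\Lambda_{s,h}$, sum over $h$, and use the inequality between harmonic and arithmetic means:
\begin{equation}\label{eq:prog}
y_s^2\le\Big(LH^{-2}\sum_h\Lambda_{s,h}\Big)\sum_{t=1}^by_t^2 .
\end{equation}
The factor in parentheses has $L^3$ norm at most $e^{Cm}/b$. Write $|y|_j=(\sum_{t=1}^jy_t^2)^{1/2}$. Summing over $s$, we obtain a variable $\Lambda_1\ge1$ with
\begin{equation}\label{eq:long}
|y|_{3n}^2\le\Lambda_1|y|_b^2\quad\text{for all }W,\qquad\|\Lambda_1\|_{L^3}\le e^{Cm}.
\end{equation}

\medskip\noindent
\emph{Step 3: the white noise.} For $W\in\R^{p_1\times p_2}$, now write
\[
y_t=\langle U_1'WU_2,F_t\rangle,\qquad v_t=\langle W,N_t\rangle,\qquad z_t=y_t+v_t.
\]
Let $\Omega$ be the covariance of $\vect(N_t)$, and let $\varsigma(W)=\|\Omega^{1/2}\vect W\|$. Define
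\[
K=1+\sup\{|v|_{3n}/\sqrt n:\rk W\le4,\ \varsigma(W)\le1\}.
\]
By Lemma~\ref{lem:net}, the vectors $\Omega^{1/2}\vect W$ in this supremum have $\eta$-nets of size at most $(6/\eta)^{8p}$. Dudley's inequality bounds their Gaussian width by $C\sqrt p$. Chevet's inequality and Gaussian concentration then give $\|K\|_{L^6}\le C$ \citep[Chapters~5 and~8]{vershynin}. So $K_1=K+\Lambda_1^{1/2}$ satisfies $\|K_1\|_{L^6}\le e^{Cm}$.

Let $\beta=\inf\{|z|_n/\sqrt n:\rk W\le2,\ \varsigma(W)=1\}$, with $\inf\emptyset=\infty$. We claim that
\begin{equation}\label{eq:beta}
\PP(1/\beta>\lambda)\le\PP(K_1>\lambda)+\lambda^{-22}\qquad\text{for }\lambda\ge144 .
\end{equation}
Consider the vectors $\big(n^{-1/2}(y_t)_{1\le t\le b},\ \Omega^{1/2}\vect W\big)$ with $\rk W\le2$, $\varsigma(W)=1$ and $|y|_b\le\lambda\sqrt n$. They form a set that is determined by $F_1,\dots,F_b$ and lies in a ball of radius $2\lambda$. By Lemma~\ref{lem:net}, a $\lambda^{-2}$-net of this set has at most $(12\lambda^3)^{4p}\le\lambda^{14p}$ points.

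Suppose that $K_1\le\lambda$, and that some $W$ in the definition of $\beta$ has $|z|_n<\sqrt n/\lambda$. Then $|y|_b\le K\sqrt n\le\lambda\sqrt n$, so this $W$ contributes to the set. Let $\bar W$ represent a net point within distance $\lambda^{-2}$, and let $\bar z$ be its sequence. Since $\rk(W-\bar W)\le4$, inequality \eqref{eq:long} and the definition of $K$ give $|z-\bar z|_n\le K_1\lambda^{-2}\sqrt n$. Hence $|\bar z|_n\le2\sqrt n/\lambda$.

Now condition on $\{F_u,N_u:u\le b\}$, which fixes the net. For each net point and $t>b$, the variable $\langle\bar W,N_t\rangle$ is standard normal and independent of $F_t$ and the past. So $(\bar z_t)_{b<t\le n}$ has a conditional density bounded by 1. The ball of radius $2\sqrt n/\lambda$ in $\R^{n-b}$ has volume at most $(12/\lambda)^{n/2}\le\lambda^{-25p}$. A union bound proves \eqref{eq:beta}, because $p\ge2$. It follows that $\|1/\beta\|_{L^6}\le e^{Cm}$.

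Finally, every $W$ of rank at most 2 satisfies
\[
|v|_{3n}\le K\sqrt n\,\varsigma(W)\le(K/\beta)|z|_n,\qquad|y|_{3n}\le\Lambda_1^{1/2}|y|_b\le\Lambda_1^{1/2}(1+K/\beta)|z|_n .
\]
Thus $\Lambda\le K_1^4(1+2/\beta)^2$, and H\"older's inequality completes the proof.
\end{proof}

In the next two lemmas, $\mathcal I$ is a block of length at least $n_0$. It is followed immediately by a block $\mathcal I^+$ with $|\mathcal I^+|\le2|\mathcal I|$. We may assume that $A_2\ne0$, taking $A_1=0$ if $\Phi=0$.

\begin{lemma}\label{lem:double}
For each of the following classes of matrices $\Delta$, the inequality $\|\Delta\|_{\mathcal I^+}^2\le\Lambda\|\Delta\|_{\mathcal I}^2$ holds simultaneously over the class, with the indicated random variable $\Lambda\ge1$.
\begin{itemize}
\item[(a)] In (S), all $\Delta=B_2\otimes B_1-\tilde B_2\otimes\tilde B_1$, with $\Lambda=\Lambda_a$ and $\E\Lambda_a\le e^{Ck_2}$.
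\item[(b)] In (S), all $\Delta=A_2\otimes B_1$, where $A_2$ is the true factor, with $\Lambda=\Lambda_b$ and $\E\Lambda_b\le e^{Ck_1}$.
\item[(c)] In (G), all $\Delta\in\R^{D\times D}$, with $\Lambda=\Lambda_c$ and $\E\Lambda_c\le e^{Ck_1k_2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $U_i\in\R^{d_i\times k_i}$ of full rank whose column space contains that of $A_i$. Write $E_t=E_t^0+N_t$, where $E_t^0$ is the projection of $E_t$ onto $\{U_1FU_2':F\in\R^{k_1\times k_2}\}$ that is orthogonal for the inner product given by $\Sigma_e^{-1}$. Then $E_t^0$ and $N_t$ are independent, and $E^0_t$ is non-degenerate on that subspace. Define $F_t$ by $U_1F_tU_2'=A_1X_{t-1}A_2'+E_t^0$. Thus $X_t=U_1F_tU_2'+N_t$ satisfies the assumptions of Theorem~\ref{thm:ext}, with $l_i=k_i$.

Each entry of $B_1X_tB_2'-\tilde B_1X_t\tilde B_2'$ has the form $\langle W,X_t\rangle$ with $\rk W\le2$. Since $k_1\le k_2$, this gives (a). Applying the theorem to the $D\times1$ process $x_t$, with $(l_1,l_2)=(k_1k_2,1)$, gives (c).

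For (b), fix $\zeta\in\R^{d_2}$ and apply the theorem to the $d_1\times1$ process $X_tA_2'\zeta$, with $(l_1,l_2)=(k_1,1)$. If $U_2'A_2'\zeta=0$, use a zero loading and an independent auxiliary factor. The resulting variable satisfies $\E\Lambda(\zeta)\le e^{Ck_1}$. Now let $\zeta$ be standard normal, and let $\E_\zeta$ integrate over $\zeta$ only. The nonnegative quadratic form $\chi=\sum_{t\in \mathcal I^+}\|B_1X_tA_2'\zeta\|^2$ has $\E_\zeta\chi^2\le3(\E_\zeta\chi)^2$. H\"older's inequality, followed by the Cauchy--Schwarz inequality, gives
\[
\|\Delta\|_{\mathcal I^+}^2=\E_\zeta\chi\le3(\E_\zeta\chi^{1/2})^2\le3\,\E_\zeta\Lambda(\zeta)\,\|\Delta\|_{\mathcal I}^2 .
\]
Take $\Lambda_b=3\E_\zeta\Lambda(\zeta)$.
\end{proof}

\begin{lemma}\label{lem:prior}
Let $\cF$ be generated by the observations up to and including the first time in $\mathcal I^+$. Let $\hat\Phi\in\cA$ be $\cF$-measurable, and let $\pi$ be the prior \eqref{eq:prior}. There is an $\cF$-measurable $\Psi^*$ such that
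\[
\E\Big[\log\frac1{\pi(\Psi^*)}+\|\Psi^*-\Phi\|_{\mathcal I^+}^2\Big]\le Cr\log\Big(2+\frac{\E\|\hat\Phi-\Phi\|_{\mathcal I}^2}{r}\Big).
\]
\end{lemma}

\begin{proof}
We first bound the sizes of the nets. The set $\cA$ is the image of a polynomial map of degree 4 in $2\nu$ variables. By (B2) and Lemma~\ref{lem:net}, $\log|\cN_{ij}|\le C\nu(i+j)$.

In (S), the seminorm $\|\cdot\|_{\mathcal I}$ is almost surely positive on nonzero Kronecker products. Indeed, the data have a density, and the equations $u'X_tv=0$, $t\in \mathcal I$, with unit vectors $u,v$, define a $(d-2)$-parameter family of subspaces of codimension $|\mathcal I|>d-2$.

Fix $G$ and write $B_2=L_2V_2'$ with $L_2,V_2\in\R^{d_2\times k_2}$. Then $\Pi_G(B_2)=L_2V_2'\otimes U_GV'$, where $V$ solves $d_1k_1$ normal equations. These equations are linear in $V$ and have total degree at most 5 in $(L_2,V_2,V)$. Their determinant is nonzero at every real point with $B_2\ne0$. Over the complex points where it is nonzero, the solutions form the graph of a rational map. The closure of this graph is an irreducible component of the zero set. It has dimension $2d_2k_2$, and degree at most $5^{d_1k_1}$ by (B1). By (B2), the set \eqref{eq:section} lies in a variety of dimension at most $2d_2k_2$ and degree at most $5^{d_1k_1}3^{2d_2k_2}$. Lemma~\ref{lem:net} therefore gives, in both settings,
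\begin{equation}\label{eq:mass}
\log\{1/\pi(\Psi)\}\le C\nu(i+j)+Cd_2k_2\,l\qquad\text{for }\Psi\in\cN_{ijl}.
\end{equation}

In (S), let $i,j,l$ be the least positive integers such that
\[
4^ir\ge\|\hat\Phi-\Phi\|_{\mathcal I}^2,\qquad4^j\ge\E(\Lambda_b\mid\cF),\qquad4^l\ge\E(\Lambda_a\mid\cF).
\]
Put $\eta=2^{-j}\sqrt r$, and choose $G\in\cN_{ij}$ within $\eta$ of $\Phi$. Left multiplication by $U_GU_G'$ fixes $G_1X_tG_2'$ and does not increase Frobenius norms. Hence
\[
\|\Pi_G(A_2)-G\|_{\mathcal I}\le\|A_2\otimes U_GU_G'A_1-G\|_{\mathcal I}\le\|\Phi-G\|_{\mathcal I}\le\eta .
\]
So $\Pi_G(A_2)$ belongs to \eqref{eq:section}, and some $\Psi^*\in\cN_{ijl}$ is within $2^{-l}\eta$ of it. Apply Lemma~\ref{lem:double}(b) to $\Pi_G(A_2)-\Phi$, and Lemma~\ref{lem:double}(a) to $\Psi^*-\Pi_G(A_2)$:
\[
\|\Psi^*-\Phi\|^2_{\mathcal I^+}\le8\Lambda_b\eta^2+2\Lambda_a4^{-l}\eta^2 .
\]
The conditional mean of the right side given $\cF$ is at most $10r$. By Jensen's inequality,
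\[
\E i\le C\log(2+\E\|\hat\Phi-\Phi\|_{\mathcal I}^2/r),\qquad\E j\le Ck_1,\qquad\E l\le Ck_2 .
\]
Since $\nu\le\rs$ and $\nu k_1+d_2k_2^2\le2\rs$, the claim follows from \eqref{eq:mass}.

In (G), define $j$ with $\Lambda_c$ in place of $\Lambda_b$, and take $l=1$ and $\Psi^*=G$. Then $\E\|\Psi^*-\Phi\|^2_{\mathcal I^+}\le r$ and $\nu\,\E j\le C\rg$, and the claim follows in the same way.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:sep} and~\ref{thm:gen}]
Assume that $T\ge8n_0\log d$, so that $J\ge2$ and $2^J\ge2\log d$. We first control the pilots, in either setting, by the argument of \cite{barron} and \cite{zhang}.

Let $\delta_t(\Psi)=\ell_t(\Psi)-\ell_t(\Phi)$. With $v=Q(\Psi-\Phi)x_t$, we have $\delta_t(\Psi)=\|v\|^2-2v'Qe_{t+1}$, and $Qe_{t+1}$ has covariance at most $I$. Writing $\E_t$ for expectation given $x_1,\dots,x_t$, we get
\begin{equation}\label{eq:mgf}
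\E_t\delta_t(\Psi)=\|v\|^2,\qquad\E_t\exp\{-\delta_t(\Psi)/4\}\le\exp(-\|v\|^2/8).
\end{equation}
Let $\Psi_s^*$ be given by Lemma~\ref{lem:prior} for the prior $\pi_s$, and put
\[
\mathcal R_s=\E\big[\log\{1/\pi_s(\Psi_s^*)\}+\|\Psi_s^*-\Phi\|^2_{\mathcal I_s}\big],\qquad\alpha_s=\E\|\hat\Phi_s-\Phi\|_{\mathcal I_s}^2/r .
\]
By \eqref{eq:mgf}, the variable
\[
S=\sum_\Psi\pi_s(\Psi)\exp\Big\{\frac18\|\Psi-\Phi\|^2_{\mathcal I_s}-\frac14\sum_{t\in \mathcal I_s}\delta_t(\Psi)\Big\}
\]
has mean at most 1. Keep only the term $\Psi=\hat\Phi_s$, and use the fact that it minimizes \eqref{eq:mdl}:
\[
\frac18\|\hat\Phi_s-\Phi\|^2_{\mathcal I_s}\le\log S+\frac14\sum_{t\in \mathcal I_s}\delta_t(\Psi_s^*)+\log\frac1{\pi_s(\Psi^*_s)} .
\]
Taking expectations and using Lemma~\ref{lem:prior}, we find for $1\le s<J$ that
\[
\alpha_s\le8\mathcal R_s/r\le C\log(2+\alpha_{s-1})\le\alpha_{s-1}/2+C .
\]
The triangle inequality gives $\|\hat\Phi_0-\Phi\|^2_{\mathcal I_0}\le4\{1+\sum_{t\in \mathcal I_0}\ell_t(\Phi)\}$. So $\alpha_0\le4(1+n_0D)$ and $\alpha_1\le C\log d$. Iterating yields $\alpha_{J-1}\le C+C2^{-J}\log d\le C$. One more application of Lemma~\ref{lem:prior} gives
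\begin{equation}\label{eq:final}
\mathcal R_J\le Cr .
\end{equation}

For Theorem~\ref{thm:sep}, use \eqref{eq:white} and setting (S) with $\Sigma_e=I$. For Theorem~\ref{thm:gen}, use (G). In both cases $Qe_t\sim N(0,I)$. Let $f_t$ be the density of $N(\Phi x_t,\Sigma_e)$. The product of the predictive densities is the mixture of the likelihoods under $\pi_J$, which is at least its term at $\Psi_J^*$. Therefore
\[
\sum_{t\in \mathcal I_J}\log\frac{f_t(x_{t+1})}{q_t(x_{t+1})}\le\log\frac1{\pi_J(\Psi^*_J)}+\frac12\sum_{t\in \mathcal I_J}\delta_t(\Psi^*_J),
\]
and so $\sum_{t\in \mathcal I_J}\E\,\mathrm{KL}(f_t\|q_t)\le\mathcal R_J$. By stationarity, shifting the window leaves each summand unchanged. By convexity, the risk of \eqref{eq:avg} is at most $\mathcal R_J/|\mathcal I_J|\le Cr/T$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sq}]
The bound \eqref{eq:final} holds in (S) for every $0\prec\Sigma_e\preceq I$. The weights $w_t$ telescope, so that
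\[
-\sum_{t\in \mathcal I_J}\log\sum_\Psi w_t(\Psi)e^{-\delta_t(\Psi)/4}\le\log\frac1{\pi_J(\Psi_J^*)}+\frac14\sum_{t\in \mathcal I_J}\delta_t(\Psi^*_J).
\]
Use $-\log u\ge1-u$, then \eqref{eq:mgf}, and then $1-e^{-u/8}\ge\min(u,4)/16$. After shifting and averaging the windows, we obtain
\[
\E\int\min(\|z-\Phi x_T\|^2,4)\,\hat\mu(dz)\le16\mathcal R_J/|\mathcal I_J|\le C\rs/T .
\]
If $\|\tilde x-\Phi x_T\|\le1$, then $\|\mathrm{pr}(z)-\Phi x_T\|^2\le\min(\|z-\Phi x_T\|^2,4)$. Otherwise $\|\hat x-\Phi x_T\|^2\le4\|\tilde x-\Phi x_T\|^4$. Hence the forecast \eqref{eq:point} satisfies
\[
\E\|\hat x-\Phi x_T\|^2\le C\rs/T+4\E\|\tilde x-\Phi x_T\|^4 .
\]
By Lemma~\ref{lem:ols} below, the last term is at most $1/T$ once $T\ge D^C$ with a large enough $C$.
\end{proof}

\subsection*{Appendix II: A Uniform Bound for the VAR Forecast}

Let $\Gamma_t=\sum_{s=1}^{t-1}x_sx_s'$, so that $\tilde x=\sum_{s=1}^{T-1}x_{s+1}x_s'\Gamma_T^{-1}x_T$.

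\begin{lemma}\label{lem:ols}
For a stationary Gaussian VAR(1) process of dimension $D\ge4$, with $\rho(\Phi)<1$ and $0\prec\Sigma_e\preceq I$, and for $T\ge D^C$,
\[
\E\|\tilde x-\Phi x_T\|^4\le D^C(\log T)^2/T^2.
\]
\end{lemma}

\begin{proof}
We first bound $h_t=x_t'\Gamma_t^{-1}x_t$. As in \cite{ckps}, we use a bounded multiple of the characteristic polynomial. Let $\phi(z)=\det(I-\Phi z)$ and $\gamma=1-1/D$. Since $|1-u|\le|\gamma^{-1}-u|$ for $|u|\le1$, we have $|\phi(z)/\phi(\gamma z)|\le\gamma^{-D}\le4$ on the unit circle. On $|z|=\gamma^{-1/2}$ we have $|1/\phi(\gamma z)|\le(2D)^D$. By Cauchy's estimates, a Taylor polynomial $\vartheta$ of degree $CD^3$ approximates $1/\phi(\gamma z)$ within $2^{-D}$ on the unit circle. So $\psi=\phi\vartheta$ satisfies $\psi(0)=1$, is bounded by 5 on the unit circle, and has degree below $L_0=\deg\vartheta+D+1$. By Parseval's identity, its coefficient vector has norm at most 5.

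The process $u_t=\psi(\lag)x_t=\vartheta(\lag)\,\mathrm{adj}(I-\Phi\lag)e_t$ is a moving average of order below $L_0$, with non-singular covariance. The vectors $u_{jL_0}$, $1\le j\le D+11$, are therefore i.i.d. Put $L=(D+11)L_0$ and $\Xi=\sum_{j=1}^{D+10}u_{jL_0}u_{jL_0}'$. The Cauchy--Schwarz inequality gives $\Xi\preceq25\Gamma_L$ and $(x_L-u_L)(x_L-u_L)'\preceq25\Gamma_L$. Thus
\[
h_L\le50(1+u_L'\Xi^{-1}u_L).
\]
The last quadratic form is a ratio of independent $\chi^2_D$ and $\chi^2_{11}$ variables. Hence $\|h_L\|_{L^4}\le CD$. We have not yet used $\Sigma_e\preceq I$.

Every equally spaced subsample of $\{x_t\}$ is again a stationary VAR(1) process with non-singular noise. For $t\ge t_0=2L$, apply the preceding bound to the progressions of length $L$ that end at $t$, with steps $1,\dots,H$, where $H=\lfloor(t-1)/L\rfloor$. Each earlier time lies on at most $L$ of them. Averaging as in \eqref{eq:prog} gives
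\[
\|h_t\|_{L^4}\le CLD/H\le D^C/t .
\]

Next, $\|\tilde x-\Phi x_T\|^2\le h_T\Upsilon$, where $\Upsilon=\|\sum_{s<T}e_{s+1}x_s'\Gamma_T^{-1/2}\|_F^2$. The part of this sum with $s<t_0$ has squared norm at most $\sum_{s<t_0}\|e_{s+1}\|^2$. For the remaining part, condition on $x_1,\dots,x_{t_0}$. Each coordinate $e_{s+1,i}$ is normal with variance at most 1 and is independent of the past. The self-normalized inequality of \citet[Theorem~1]{abbasi} states that, with probability at least $1-e^{-\lambda}$,
\[
\Big\|\Gamma_T^{-1/2}\sum_{s=t_0}^{T-1}e_{s+1,i}\,x_s\Big\|^2\le2\lambda+\log\frac{\det\Gamma_T}{\det\Gamma_{t_0}} .
\]
The logarithm equals $\sum_{s=t_0}^{T-1}\log(1+h_s)$, whose $L^4$ norm is at most $D^C\log T$. Summing over $i$ gives $\|\Upsilon\|_{L^4}\le D^C\log T$. The claim follows from $\E(h_T\Upsilon)^2\le\|h_T\|_{L^4}^2\|\Upsilon\|_{L^4}^2$.
\end{proof}

\end{document}
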